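# The number of Poisson solves in block preconditioning for elliptic boundary optimal control with mixed boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the cost of Neumann boundary control with mixed boundary conditions and regularization parameter $\beta$ is measured by the number of solves with the stiffness matrix. We use exact arithmetic and linear elements on quasi-uniform meshes of a polygon. We study the methods that, like GMRES with Wang's block triangular preconditioner, build the control from the desired state by such solves, traces and linear combinations. A nested method of this class reaches a fixed tolerance in $O(\beta^{-1/9})$ solves up to logarithmic factors, which are absent when the control acts on one side of a convex polygon. Conversely, for every polygon, small $\beta$ and sufficiently fine meshes, an example is constructed on which all methods of the class need $c\beta^{-1/9}$ solves. Its matrices are perturbed by a relative amount that can be exponentially small. For the unperturbed matrices, the bound holds up to a logarithmic factor under a growth condition on the coefficients of the method. On a similar perturbed example, GMRES with Wang's preconditioner needs at least $c\beta^{-1/6}$ steps.

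## 1. Introduction

Many preconditioners for PDE-constrained optimization are assembled from a solver for the state equation. That solver is usually available, and one factorization serves every value of the regularization parameter. The cost is then governed by the number of calls to it.

In this paper, we study this number for the problem
$$
\min_{y,u}\ \tfrac12\|y-y_d\|^2_{L_2(\Omega)}+\tfrac\beta2\|u\|^2_{L_2(\Gamma)}
$$
subject to
$$
-\Delta y=0\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma^c,\qquad \partial_ny=u\ \text{ on }\Gamma .
$$
Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon and $0<\beta\le1$. The sets $\Gamma$ and $\Gamma^c$ partition $\partial\Omega$, and each is a nonempty finite union of segments of positive length.

Wang [1] permuted the optimality system and obtained a block triangular preconditioner that costs two Poisson solves per step. The reported GMRES counts stay bounded under mesh refinement but grow as $\beta$ decreases. We ask how far this growth can be reduced by any other use of the same solves, including polynomial Schur complement approximations and nested iterations.

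We show that the best exponent of $1/\beta$ is $1/9$ for the class of block methods defined in Section 2.3. The worst case is taken over the desired state, the mesh and very small perturbations of the matrices. In the same sense, GMRES with the preconditioner of [1] has exponent at least $1/6$. The perturbations can be dropped from the $1/9$ bound if the coefficients of the method satisfy a growth condition.

Section 2 fixes the discretization, reviews earlier work and defines the class of methods. Section 3 gives the nested preconditioner and the upper bound. Section 4 constructs the examples for the lower bound, and Section 5 concludes.

## 2. Background

### 2.1. Discretization

Take a quasi-uniform triangulation of size $h$, fitted to the boundary partition. Let $V_h$ consist of the continuous piecewise linear functions vanishing on $\Gamma^c$. Let $T$ be the trace on $\Gamma$, and let $W_h=TV_h$ be the control space. Functions are identified with coefficient vectors, and $y_d\in V_h$.

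With the stiffness matrix $K$, the mass matrices $M$ and $M_\Gamma$, and $N_\Gamma=T^TM_\Gamma$, the optimality system can be ordered as
$$
\left(\begin{array}{cc|c}K&0&-N_\Gamma\\ M&K&0\\ \hline 0&-N_\Gamma^T&\beta M_\Gamma\end{array}\right)
\begin{pmatrix}y\\ \mathbf p\\ u\end{pmatrix}=\begin{pmatrix}0\\ My_d\\ 0\end{pmatrix}.
$$
We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L_2$ inner products, and put
$$
G=K^{-1}N_\Gamma,\qquad G^*=TK^{-1}M,\qquad X=TG,\qquad S=\beta I+G^*G,\qquad g=G^*y_d .
$$
The Schur complement is $M_\Gamma S$, and $X$ is the discrete Neumann-to-Dirichlet map. Both $S$ and $X$ are self-adjoint and positive definite for $(\cdot,\cdot)_\Gamma$.

The control $u_*=S^{-1}g$ minimizes $J(u)=\frac12\|Gu-y_d\|^2+\frac\beta2\|u\|_\Gamma^2$. With $\|u\|_S^2=(u,Su)_\Gamma$, accuracy is measured by
$$
\operatorname{err}(u)^2=\frac{\|u-u_*\|_S^2}{\|u_*\|_S^2}=1-\frac{J(0)-J(u)}{J(0)-J(u_*)} .\tag{1}
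$$

Throughout,
$$\delta=\beta^{1/3},\qquad L=1+\log(1/\beta).$$
Unless stated otherwise, positive constants $c,C$ depend only on $\Omega$, $\Gamma$ and the mesh regularity. They may change from line to line.

### 2.2. Previous work

Block diagonal preconditioners for Neumann control were obtained by dropping one term of a Schur complement [2] and by matching both terms [3]. In the ordering $(y,u,\mathbf p)$, Wang [1] uses
$$
\mathcal A=\begin{pmatrix}K&-N_\Gamma&0\\0&\beta M_\Gamma&-N_\Gamma^T\\M&0&K\end{pmatrix},\qquad
\mathcal P_T=\begin{pmatrix}K&-N_\Gamma&0\\0&\beta M_\Gamma&-N_\Gamma^T\\0&0&K\end{pmatrix},
$$
and places the non-unit eigenvalues of $\mathcal P_T^{-1}\mathcal A$ in $[1+ch^3/\beta,\ 1+C/(\beta h)]$. The pure Neumann case is treated in [4].

The closest work to Section 3 is by Gonçalves, Mathew, Sarkis and Schaerer [5]. For control on a boundary segment, they showed that a matrix built from the Neumann-to-Dirichlet map preconditions $S$ uniformly in $h$ and $\beta$. The idea of our Schur complement approximation is theirs. Robust multilevel preconditioners on convex polygons are given in [6], and robust preconditioners for $C^1$ discretizations in [7]. Applying these preconditioners takes operations beyond solves with $K$, so they do not conflict with our lower bound.

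Lower bounds for matrix-vector algorithms, such as [8, 9], choose a hard matrix from a large spectral class. They do not apply here, since the differential operator and the domain are prescribed and two noncommuting operations are available.

### 2.3. Block methods

A *block method* starts from $y_d$. It may take traces, form linear combinations with arbitrary coefficients, and perform *solves*
$$(v,u)\mapsto K^{-1}(Mv+N_\Gamma u)$$
with functions $v\in V_h$ and $u\in W_h$ that it has already formed. Put $A_1=K^{-1}M$ and $A_2=GT$. After $q$ solves, its control has the form
$$
u=T\sum_{|w|\le q}c_w\,w(A_1,A_2)\,y_d,\tag{2}
$$
where $w$ runs over words in two letters. We call (2) a *control of depth $q$*. This also covers $q$ rounds of arbitrarily many parallel solves.

Note that $\mathcal A-\mathcal P_T$ has the single nonzero block $M$, and that
$$\mathcal P_T^{-1}(0,0,Mv)=(\beta^{-1}GG^*v,\ \beta^{-1}G^*v,\ K^{-1}Mv).$$
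Hence $j$ steps of GMRES$(\mathcal P_T)$, started from zero and preconditioned on either side, give a control in
$$
\mathcal K_j=\operatorname{span}\{(G^*G)^ig:\ 0\le i<j\}.
$$
Such a control has depth $2j-1$.

An *$\eta$-perturbation*, $0\le\eta\le\frac12$, replaces each of $K,M,M_\Gamma$ by a symmetric matrix lying between $1-\eta$ and $1+\eta$ times the original, as a quadratic form. All other objects, including $N_\Gamma$, the inner products and (1), are then formed from the new matrices. By the trace and Friedrichs inequalities, $A_1$ and $A_2$ have norm at most $C$ and change by at most $C\eta$ in the norm $\|\nabla\cdot\|$. The same holds for $G,G^*,X,S$ in the $L_2$ norms.

## 3. Preconditioning

### 3.1. Nested preconditioner

On a half-plane, $X$ has symbol $|k|^{-1}$ and $G^*G$ has symbol $|k|^{-3}/2$. Thus $\mathcal K_j$ uses only polynomials in $X^3$, although one solve applies $X$ itself. To exploit this, we approximate $S$ by
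$$
\widehat S=(\delta I+X)^3
$$
and invert $\widehat S$ approximately in Krylov spaces of $X$.

Fix an integer $k$ and set $u_0=0$. For $i=0,1,\dots$, proceed as follows.

1. Form $r_i=g-Su_i$.
2. Let $z_i$ be the $\widehat S$-orthogonal projection of $\widehat S^{-1}r_i$ onto $\operatorname{span}\{r_i,Xr_i,\dots,X^kr_i\}$.
3. Let $u_{i+1}$ minimize $J$ over $\operatorname{span}\{z_0,\dots,z_i\}$.

The Galerkin equations in step 2 involve only $X^jr_i$ for $j\le k+3$, and $Sz_i$ costs two solves. So this is a block method with $k+5$ solves per outer step, plus one for $g$. Step 2 is the optimal rational Lanczos approximation studied in [10]. The outer iteration is flexible conjugate gradients [11].

### 3.2. Analysis of the preconditioner

We compare $S$ with $\widehat S$ for an arbitrary polygon and partition. The argument is related to Peisker's analysis of discrete harmonic functions [12] and to the edge lemmas of domain decomposition [13].

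Split $\Gamma$ into maximal straight segments $e$. Let $d$ be the distance to the ends of $e$, and put $\|\psi\|_{00}^2=\|\psi\|^2_{H^{1/2}(e)}+\int_e\psi^2/d$. We use two facts from [14, Sections 1.5.2, 4.3, 4.4].

* If $\|\psi\|_{00}<\infty$, its extension by zero to $\partial\Omega$ is the trace of some $v\in H^1(\Omega)$ and the normal derivative of some $w\in H^2\cap H^1_0(\Omega)$, with $\|v\|_{H^1}+\|w\|_{H^2}\le C\|\psi\|_{00}$.
* On $H^2\cap H^1_0(\Omega)$ we have $\|w\|_{H^2}\le C\|\Delta w\|$. The range of $\Delta$ on this space has codimension $\nu$ in $L_2(\Omega)$, where $\nu$ is the number of re-entrant corners.

We first need a cutoff estimate. Recall that $\|\psi\|_{L_\alpha(e)}\le C\sqrt\alpha\,\|\psi\|_{H^{1/2}(e)}$ for $\alpha\ge2$. Hölder's inequality with $\alpha=2+L$ gives
$$\int_e\frac{\psi^2}{d+\delta}\le CL^2\|\psi\|_{H^{1/2}(e)}^2 .$$
For $\zeta=\min(1,d/\delta)$, each of
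$$\frac{\zeta(s)^2}{d(s)},\qquad\frac{(1-\zeta(s))^2}{\delta},\qquad\int_e\frac{|\zeta(s)-\zeta(t)|^2}{|s-t|^2}\,dt$$
is at most $C/(d(s)+\delta)$. Therefore
$$
\|\zeta\psi\|_{00}+\delta^{-1/2}\|(1-\zeta)\psi\|_{L_2(e)}\le CL\|\psi\|_{H^{1/2}(e)} .\tag{3}
$$

Let $u\in W_h$, $y=Gu$ and $\varphi=Ty=Xu$. Define
$$
|\varphi|_*=\max_{0\ne v\in V_h}\frac{(\varphi,v)_\Gamma}{\|\nabla v\|}=(u,X^3u)_\Gamma^{1/2}.
$$
Then $\|u\|_S^2=\beta\|u\|_\Gamma^2+\|y\|^2$, while $\|u\|^2_{\widehat S}$ lies between one and four times $\beta\|u\|_\Gamma^2+|\varphi|_*^2$.

The function $y$ has least energy among the functions in $V_h$ with trace $\varphi$. Comparison with the extension by zero nodal values gives $\|\nabla y\|^2\le Ch^{-1}\|\varphi\|_\Gamma^2$, that is, $X\ge chI$. We claim that
$$
(\delta+h)^{1/2}\|\varphi\|_\Gamma\le C\min\{\|u\|_S,\|u\|_{\widehat S}\}.\tag{4}
$$
For $\widehat S$, this follows from $(\delta+h)x^2\le C(\delta+x)^3$ for $x\ge ch$. For $S$, the inverse trace inequality gives $h\|\varphi\|_\Gamma^2\le C\|y\|^2$. Moreover, $\|\varphi\|_\Gamma^2\le C\|y\|\|\nabla y\|$ and $\|\nabla y\|^2=(u,\varphi)_\Gamma$, so
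$$(\delta^{1/2}\|\varphi\|_\Gamma)^3\le C\|y\|^2\beta^{1/2}\|u\|_\Gamma\le C\|u\|_S^3 .$$
This proves (4).

For $w\in H^2\cap H_0^1$, the nodal interpolant satisfies $(\nabla y,\nabla I_hw)=0$. Green's formula then gives
$$
|(\varphi,\partial_nw)_\Gamma-(y,\Delta w)|=|(\nabla y,\nabla(w-I_hw))|\le Ch^{1/2}\|\varphi\|_\Gamma\|w\|_{H^2}.\tag{5}
$$

*Lower eigenvalue bound.* Given $v\in V_h$, choose $w\in H^2\cap H^1_0$ with $\partial_nw=\zeta v$ on each $e$ and $\|w\|_{H^2}\le CL\|\nabla v\|$. By (3)–(5),
$$
(\varphi,v)_\Gamma=(\varphi,\partial_nw)_\Gamma+(\varphi,(1-\zeta)v)_\Gamma\le CL\|u\|_S\|\nabla v\| .
$$
Hence $\widehat S\le CL^2S$.

*Upper eigenvalue bound.* Under at most $\nu$ linear conditions on $u$, we have $y=\Delta w$ with $w\in H^2\cap H_0^1$. Then $\psi=\partial_nw$ satisfies $\|\psi\|_{H^{1/2}(e)}\le C\|y\|$. Extend $\zeta\psi$ to $v\in H^1$, vanishing on $\Gamma^c$, with $\|v\|_{H^1}\le CL\|y\|$. Its Scott–Zhang interpolant $v_h\in V_h$ satisfies [15]
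$$\|\nabla v_h\|+h^{-1/2}\|v-v_h\|_\Gamma\le C\|v\|_{H^1}.$$
Writing $\psi=v_h+(v-v_h)+(1-\zeta)\psi$ in (5), we get
$$
\|y\|^2\le CL\big(|\varphi|_*+(\delta+h)^{1/2}\|\varphi\|_\Gamma\big)\|y\| .
$$
By (4), $S\le CL^2\widehat S$ on a subspace of codimension at most $\nu$. On the whole space, $S\le CI\le C\beta^{-1}\widehat S$.

*One side of a convex polygon.* If $\Gamma$ is such a side, no cutoff is needed. Indeed, $v\in V_h$ vanishes on both adjacent sides, so $\|v\|_{00}\le C\|\nabla v\|$. If $\tau$ is tangent to an adjacent side, then $\tau\cdot\nabla w\in H^1$ vanishes on that side and equals a fixed nonzero multiple of $\partial_nw$ on $\Gamma$. Hence $\|\partial_nw\|_{00}\le C\|w\|_{H^2}$. Both arguments therefore work with $\zeta=1$ and with $1$ in place of $L$.

Finally, an $\eta$-perturbation changes both quadratic forms by at most $C\eta\|u\|_\Gamma^2$, and both are at least $\beta\|u\|^2_\Gamma$. If $\eta\le c_0\beta$ with $c_0$ small, they change by at most a factor of two. The min-max principle gives the following result.

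**Proposition 3.1.** *For the finite element matrices, and for every $\eta$-perturbation with $\eta\le c_0\beta$, the eigenvalues of $\widehat S^{-1}S$ lie in $[cL^{-2},CL^2]$, except for at most $\nu$ larger ones, which are at most $C/\beta$. If $\Gamma$ is one side of a convex polygon, they all lie in $[c,C]$.*

### 3.3. The number of solves

*Inner iteration.* The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $X$ are the nonzero eigenvalues of the quotient $\|v\|_\Gamma^2/\|\nabla v\|^2$ on $V_h$. Cut $\Gamma$ into at most $Cj$ segments $e'$ of length at most $1/j$. If $v$ has mean zero on each of them, then
$$\|v\|_\Gamma^2\le j^{-1}\sum_{e'}|v|^2_{H^{1/2}(e')}\le Cj^{-1}\|\nabla v\|^2 .$$
Hence $\lambda_j\le C_X/j$ for a constant $C_X$, also after a perturbation.

Let $0<\theta\le\frac12$ and $\ell=\lceil\delta^{-1/3}\rceil$. As in [16], we annihilate the largest eigenvalues and use a Chebyshev polynomial $\mathsf C_t$ for the rest:
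$$
\rho(x)=\frac{\mathsf C_t(1-2\ell x/C_X)}{\mathsf C_t(1+2\ell\delta/C_X)}\prod_{j\le\min(\ell,\dim W_h)}\frac{\lambda_j-x}{\lambda_j+\delta}.
$$
The product lies in $[0,1]$ on the spectrum of $X$, and $\mathsf C_t(1+z)\ge\frac12(1+\sqrt{2z})^t$ for $z\ge0$. Since $\ell\delta\ge\delta^{2/3}$, the choice $t=\lceil C\delta^{-1/3}\log(1/\theta)\rceil$ gives $|\rho|\le\theta/7$ on the spectrum.

Because $\rho(-\delta)=1$, the function
$$
\omega(x)=\Big(\frac{1-\rho(x)}{\delta+x}\Big)^3
$$
is a polynomial, and $|1-(\delta+x)^3\omega(x)|\le\theta$ on the spectrum. By the optimality of $z_i$,
$$
\|z_i-\widehat S^{-1}r_i\|_{\widehat S}\le\theta\|r_i\|_{\widehat S^{-1}}\qquad\text{for }\ k=\lceil C\beta^{-1/9}\log(1/\theta)\rceil .\tag{6}
$$

*Outer iteration, convex case.* Let $[a,b]$ be the interval containing all eigenvalues that is given by Proposition 3.1, and put $\kappa=b/a$. Take $\theta=\frac12$. Since $z_i$ is an orthogonal projection,
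$$(r_i,z_i)_\Gamma=\|z_i\|_{\widehat S}^2\ge\tfrac34\|r_i\|^2_{\widehat S^{-1}}.$$
A line search along $z_i$ alone reduces $\|u_i-u_*\|_S^2$ by
$$\frac{(r_i,z_i)_\Gamma^2}{\|z_i\|_S^2}\ge\frac{3}{4\kappa}\|u_i-u_*\|_S^2 .$$
So $C\kappa\log(1/\varepsilon)$ steps give $\operatorname{err}\le\varepsilon$ for $\varepsilon\le\frac12$.

*Outer iteration, general case.* Multiply the Chebyshev residual polynomial for $[cL^{-2},CL^2]$ by the factors $1-x/\mu$ of the larger eigenvalues $\mu$. This gives a polynomial $\Psi$ of degree $m\le CL^2\log(1/\varepsilon)$ with $\Psi(0)=1$, with roots in $[a,b]$, and with $|\Psi|\le\varepsilon/2$ on the spectrum of $\widehat S^{-1}S$. Choose
$$\theta=\frac{\varepsilon}{2m\sqrt{2m}\,(2\kappa)^m},\qquad\text{so that}\quad\log(1/\theta)\le CmL .$$

We may assume that $r_0,\dots,r_{m-1}$ are nonzero. For $i<j$ we have $(r_j,z_i)_\Gamma=0$. By (6), the Gram matrix of the normalized residuals in the $\widehat S^{-1}$ inner product has off-diagonal entries of modulus at most $\theta$. It is therefore at least $I/2$.

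Define a linear map $B$ by $Br_i=z_i$ for $i<m$, and by $B=\widehat S^{-1}$ on the orthogonal complement of these residuals in that inner product. Then
$$\|(B-\widehat S^{-1})r\|_{\widehat S}\le\theta\sqrt{2m}\,\|r\|_{\widehat S^{-1}},\qquad\|BS-\widehat S^{-1}S\|_S\le b\theta\sqrt{2m}.$$

By induction, $z_i\in\operatorname{span}\{(BS)^jBg:j\le i\}$. The $z_i$ are independent, because $r_i$ is orthogonal to the earlier ones and $(r_i,z_i)_\Gamma>0$. So they span this Krylov space, and $\operatorname{err}(u_m)\le\|\Psi(BS)\|_S$.

Each linear factor of $\Psi(\widehat S^{-1}S)$ has $S$-norm at most $\kappa$. It changes by at most $\kappa\theta\sqrt{2m}\le\kappa$ when $\widehat S^{-1}$ is replaced by $B$. Thus
$$\operatorname{err}(u_m)\le\varepsilon/2+m(2\kappa)^m\theta\sqrt{2m}\le\varepsilon .$$

Multiplying the number of outer steps by $k+5$, we obtain the upper bound.

**Proposition 3.2.** *Let $0<\varepsilon\le\frac12$ and $0\le\eta\le c_0\beta$. For every mesh of the family, every $y_d$ and every $\eta$-perturbation, the method of Section 3.1, with $k$ chosen as above, reaches $\operatorname{err}\le\varepsilon$ in at most*

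* *$C\beta^{-1/9}\log(1/\varepsilon)$ solves if $\Gamma$ is one side of a convex polygon;*
* *$C\beta^{-1/9}L^4\log(1/\varepsilon)$ solves if $\Omega$ is convex;*
* *$C\beta^{-1/9}L^5\log^2(1/\varepsilon)$ solves in general.*

## 4. Lower bounds

On a polygon, the words in (2) have no common diagonalization. We therefore construct a desired state whose first $q$ generations under $A_1$ and $A_2$ stay concentrated near a flat part of $\Gamma$. The problem then reduces to weighted polynomial approximation.

### 4.1. Test problem in the half-plane

Let $\mathbb H=\{x_2>0\}$. Choose coordinates and $R\le1$ so that $\Omega$ coincides with $\mathbb H$ in the disc $|x|<2R$, with the diameter contained in $\Gamma$. Fix an integer $n\ge5$ such that
$$\sigma:=200\,n^2\delta/R\le1 .$$
Then $\delta\le\sigma\le1$ and $n\le\delta^{-1/2}$. Constants and powers of $n$ or $1/\sigma$ can therefore be absorbed into $\delta^{-C}$.

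For a real polynomial $P(s,t)$ of degree at most $n$ in each variable, define
$$
F_P(x)=\int_0^\infty\frac{s^{5/2}e^{-\sigma s}}{(1+s)^4}\,P(s,kx_2)\,e^{-kx_2}\cos(kx_1)\,dk,\qquad s=\frac1{\delta k}.
$$
Let $\mathcal F$ be the space of these functions.

*Solves.* Let $P_1=P_1(s,t)$ and $P_2=P_2(s)$. Differentiation shows that $-\Delta F_P=F_{P_1}$ in $\mathbb H$ and $-\partial_2F_P=F_{P_2}$ on $\partial\mathbb H$ when
$$
2P_t-P_{tt}=\delta^2s^2P_1,\qquad P(s,0)-P_t(s,0)=\delta sP_2 .\tag{7}
$$
This system has a unique polynomial solution, with $P_t=\delta^2s^2\sum_{j\ge0}2^{-j-1}\partial_t^jP_1$. Solving it raises each degree by at most two and preserves divisibility by $1+s$.

*Norms.* The Laguerre polynomials $\mathsf L_j$ are orthonormal for the weight $e^{-z}$ on $(0,\infty)$. We use the following properties [17]:
$$
|\mathsf L_j(z)|\le e^{z/2}\ \ (z\ge0),\qquad \mathsf L_j'=-\sum_{i<j}\mathsf L_i,\qquad\sum_j\mathsf L_j(z)w^j=\frac{e^{-zw/(1-w)}}{1-w},
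$$
$$z\mathsf L_j=-(j+1)\mathsf L_{j+1}+(2j+1)\mathsf L_j-j\mathsf L_{j-1}.$$
Let $|P|$ be the Euclidean norm of the coefficients of $P$ in the basis $\mathsf L_i(2\sigma s)\mathsf L_j(2t)$. Then $|P_t|\le2n|P|$. For a polynomial $p(s)$, put $\|p\|_\sigma^2=\int_0^\infty p^2e^{-2\sigma s}ds$. The first property gives
$$
p(s)^2e^{-2\sigma s}\le2\sigma(\deg p+1)\|p\|_\sigma^2\qquad(s\ge0).\tag{8}
$$

If $\deg p\le n$, the recurrence gives $\int2\sigma s\,p^2e^{-2\sigma s}ds\le(4n+2)\|p\|^2_\sigma$. Together with (8), this shows that at least half of $\|p\|_\sigma^2$ comes from the interval
$$\frac1{8\sigma(n+1)}\le s\le\frac{8(n+1)}\sigma .$$

Plancherel's identity yields
$$
\begin{aligned}
\|F_P\|^2_{L_2(\mathbb H)}&=\pi\int_0^\infty\!\!\int_0^\infty\frac{s^4}{(1+s)^8}P^2e^{-2\sigma s-2t}\,ds\,dt,\\
\|F_P\|^2_{L_2(\partial\mathbb H)}&=\frac\pi\delta\int_0^\infty\frac{s^3}{(1+s)^8}P(s,0)^2e^{-2\sigma s}\,ds .
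\end{aligned}\tag{9}
$$
Both rational weights are at least $\delta^C$ on the above interval. Each derivative of $F_P$ introduces a factor $k=1/(\delta s)$, and $\partial_2$ also replaces $P$ by $P_t-P$. The factor $s^4$ in (9) absorbs two derivatives. Consequently,
$$
\delta^C|P|\le\|F_P\|_{L_2(\mathbb H)}\le\|F_P\|_{H^2(\mathbb H)}\le\delta^{-C}|P|,\qquad
\|F_P\|_{L_2(\partial\mathbb H)}\ge\delta^C|P(\cdot,0)| .\tag{10}
$$

*Localization.* Since $F_P$ is even in $x_1$, let $x_1\ge0$ and $x_2>0$. Write the cosine as $\operatorname{Re}e^{ikx_1}$ and rotate the path to $\arg k=\pi/4$. This is allowed because the integrand decays exponentially at both ends of the sector.

On the new path, $|s^{5/2}(1+s)^{-4}|\le1$, and the exponential factors have modulus
$$\exp\big(-(\sigma|s|+|k|(x_1+x_2))/\sqrt2\big).$$
Cauchy's estimate for the generating function on $|w|=1/9$ gives $|\mathsf L_j(z)|\le\frac98\,9^je^{|z|/8}$ for complex $z$. Hence
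$$|P(s,kx_2)|\le C\,81^n|P|\,e^{(\sigma|s|+|k|x_2)/4}.$$
Since $\sigma|s||k|=200n^2/R$, the integrand is at most
$$
C\,81^n|P|\,e^{-0.4(\sigma|s|+|k||x|)}\le C\,81^n|P|\,e^{-7n\sqrt{|x|/R}}\,e^{-0.15|k||x|}.
$$
A derivative adds a factor of at most $(2n+1)|k|$. Integrating in $k$ and $x$, we find
$$
\|F_P\|_{H^1(\mathbb H\cap\{|x|>R\})}+\|F_P\|_{L_2(\partial\mathbb H\cap\{|x|>R\})}\le Ce^{-n}|P| .\tag{11}
$$

### 4.2. Test problem on the mesh

Let $\chi$ be a smooth function, supported in $|x|<2R$ and equal to one on $|x|\le R$. Define
$$\Pi F=I_h(\chi F)\in V_h .$$
Then $\|\Pi F-\chi F\|_{H^1(\Omega)}\le Ch\|F\|_{H^2(\mathbb H)}$. Below, $\eta_0$ denotes quantities of the form $\delta^{-C}(h+e^{-n})$. We assume that each of them is at most $1/10$.

*Mass matrices.* By (10) and (11), both ratios
$$\frac{\|\Pi F\|}{\|F\|_{L_2(\mathbb H)}},\qquad\frac{\|T\Pi F\|_\Gamma}{\|F\|_{L_2(\partial\mathbb H)}}$$
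lie in $[1-\eta_0,1+\eta_0]$ whenever their denominators are nonzero. For the second ratio, note that $T\Pi F_P$ depends only on $P(\cdot,0)$, so $P$ may first be replaced by $P(\cdot,0)$.

Define $\widetilde M$ on $\Pi\mathcal F$ by transporting the inner product of $L_2(\mathbb H)$. Keep $M$ on the $M$-orthogonal complement, and keep the two subspaces orthogonal. Define $\widetilde M_\Gamma$ in the same way, from $L_2(\partial\mathbb H)$ and $T\Pi\mathcal F$. The relative changes are at most $\eta_0$.

*Stiffness matrix.* Let $\mathcal Z\subset\mathcal F$ consist of the functions $F=F_P$ obtained from (7) with $P_1,P_2$ of degrees at most $n-2$. Here $P_1$ and $P_2$ depend linearly on $F$. By (10), the trace inequality and the Friedrichs inequality,
$$|P|+|P_1|+|P_2|\le\delta^{-C}\|\nabla\Pi F\| .\tag{12}$$
Define the load vector
$$b_F=\widetilde M\,\Pi F_{P_1}+T^T\widetilde M_\Gamma T\,\Pi F_{P_2}.$$
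For $F,F'\in\mathcal Z$, Green's formula gives
$$(\Pi F')^Tb_F=\int_{\mathbb H}\nabla F'\cdot\nabla F,\tag{13}$$
which is symmetric in $F$ and $F'$.

For $v\in V_h$, Green's formula with the test function $\chi v$ gives
$$
(\chi F_{P_1},v)+(\chi F_{P_2},v)_\Gamma-(\nabla(\chi F),\nabla v)=(\nabla F\cdot\nabla\chi,v)-(F\nabla\chi,\nabla v).
$$
The right side is bounded by (11). The left side differs from $v^T(b_F-K\Pi F)$ only by the interpolation errors and the changes of the mass matrices. Using (10) and (12), we obtain
$$|v^T(b_F-K\Pi F)|\le\eta_0\|\nabla\Pi F\|\|\nabla v\| .$$

Thus the map $D:\Pi\mathcal Z\to V_h$ defined by $D\Pi F=K^{-1}b_F-\Pi F$ has $K$-norm at most $\eta_0$. Let $Q$ be the $K$-orthogonal projector onto $\Pi\mathcal Z$, and let $\dagger$ denote the $K$-adjoint. By (13), $QDQ$ is self-adjoint. Hence
$$\overline D=DQ+(DQ)^\dagger-QDQ$$
is a self-adjoint extension of $D$ with norm at most $3\eta_0$.

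Put $\widetilde K=K(I+\overline D)$. Then $\widetilde K\Pi F=b_F$ for all $F\in\mathcal Z$. We have constructed an $\eta$-perturbation, with $\eta=\beta^{-C}(h+e^{-n})$, in which solves are given exactly by (7) and $L_2$ norms exactly by (9).

### 4.3. Analysis of the test problem

We work with the perturbed matrices and take
$$y_d=\Pi F_{1+s},\qquad n\ge2q+3 .$$
By (7), every control of depth $q$ is $u=T\Pi F_{P_2}$, where
$$P_2=\delta^{-1}(1+s)p(s),\qquad\deg p\le2q .$$
Its state is $\Pi F_{s(1+s)p}$. Substitution into (9), with $\beta=\delta^3$, gives
$$
J(0)-J(u)=\frac\pi2\int_0^\infty\frac{s^3}{(1+s)^6}\Big[s^2p-\Big(1+\frac{s^3}2\Big)p^2\Big]e^{-2\sigma s}\,ds .\tag{14}
$$

Formula (14) also holds for $p=\alpha/(1+s)$, since $P_2$ is then a constant. For $\alpha>0$ and $\sigma\le1$, the linear term is at least $c\alpha$ and the quadratic term is at most $C\alpha^2$. A small fixed $\alpha$ therefore shows that
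$$
\tfrac12\|u_*\|_S^2=J(0)-J(u_*)\ge c .\tag{15}
$$

We next bound (14) from above for polynomial $p$. Suppose that $0<\gamma\le\frac12$ and
$$
p(s)^2e^{-2\sigma s}\le\gamma\|p\|_\sigma^2\qquad(0\le s\le1/\gamma).\tag{16}
$$
Then at least half of $\|p\|_\sigma^2$ comes from $s\ge1$, where $s^3(1+s^3/2)(1+s)^{-6}\ge2^{-7}$. For the linear term, split the integral at $1/\gamma$. Using (16) on the first part and the Cauchy–Schwarz inequality on the second, we get
$$\int_0^\infty\frac{|p|e^{-\sigma s}}{1+s}\,ds\le\sqrt\gamma\,\big(1+\log(1+1/\gamma)\big)\|p\|_\sigma .$$
It follows that
$$
J(0)-J(u)\le C\sqrt\gamma\log(1/\gamma)\|p\|_\sigma-c\|p\|_\sigma^2\le C\gamma\log^2(1/\gamma).
$$
By (1) and (15), $\operatorname{err}(u)\ge\frac34$ once $\gamma$ is below a fixed constant.

For a general control of depth $q\ge1$, inequality (8) gives (16) with
$$\gamma=2\sigma(2q+1)\le Cqn^2\delta .$$

For $u\in\mathcal K_j$ with $2j-1\le q$, the factor $q$ can be removed. By (7), $g$ corresponds to $P_2=\delta^2s^2(1+s)/2$, and $G^*G$ multiplies $P_2$ by $\delta^3s^3/2$. Thus $p(s)$ is $s^2$ times a polynomial in $s^3$, and $|p|$ is invariant under rotation by $2\pi/3$.

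We now use a classical sector argument from weighted polynomial approximation. In $\Sigma=\{0<\arg s<2\pi/3\}$, the function
$$f(s)=p(s)\exp(-2\sigma se^{-i\pi/3})$$
decays exponentially. Its modulus on both boundary rays is $|p(|s|)|e^{-\sigma|s|}$. Cauchy's formula and the Cauchy–Schwarz inequality give
$$|f(z)|\le C\|p\|_\sigma\operatorname{dist}(z,\partial\Sigma)^{-1/2}.$$
By rotation invariance, the mean of $|p|$ over the circle $|z|=1/\sigma$ is at most $C\sqrt\sigma\|p\|_\sigma$. Hence $|p|\le C\sqrt\sigma\|p\|_\sigma$ on $|z|\le1/(2\sigma)$, and (16) holds with $\gamma=C\sigma\le Cn^2\delta$.

These estimates prove the main result.

**Proposition 4.1.** *There are constants $c_1,C_1>0$ with the following property. Let $q\ge1$ and $n\ge2q+3$ be integers such that*
$$n^2\beta^{1/3}\le c_1,\qquad\eta:=\beta^{-C_1}(h+e^{-n})\le\tfrac12 .$$
*Then there exist $y_d\in V_h$ and an $\eta$-perturbation for which:*

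*(a) if $qn^2\beta^{1/3}\le c_1$, every control of depth $q$ has $\operatorname{err}\ge\frac34$;*

*(b) every control in $\mathcal K_j$ with $2j-1\le q$ has $\operatorname{err}\ge\frac34$.*

Take $n=2q+3$, let $\beta$ be small, and let $h\le\beta^{C_1+2}$. With $q=\lfloor c\beta^{-1/9}\rfloor$, part (a) shows that no block method halves the error in $q$ solves. With $q=\lfloor c\beta^{-1/6}\rfloor$, part (b) shows that GMRES$(\mathcal P_T)$ needs at least $q/2$ steps.

In both cases $\eta\le c_0\beta$, so Proposition 3.2 applies to the same examples. On meshes with $h\le e^{-n}$, the perturbation is at most $\exp(-c\beta^{-1/9})$.

### 4.4. Unperturbed matrices

A method can be sensitive to so small a perturbation only if its coefficients are very large. Fix $A\ge1$, and consider controls (2) with
$$|c_w|\le\beta^{-Aq}.\tag{17}$$

For a suitable constant $A$ and small $\beta$, this restriction still allows the exponent $1/9$. To see this, take $B=\omega(X)$ with $\theta=\frac12$. The eigenvalues of $BS$ satisfy the bounds of Proposition 3.1 with other constants. Let $\Psi$ be the corresponding residual polynomial, and put $\Psi_1(x)=(1-\Psi(x))/x$. The control $\Psi_1(BS)Bg$ halves the error and has depth $O(\beta^{-1/9}L^2)$. The polynomials $\rho$ and $\Psi$ are products of linear factors with coefficients at most $C/\beta$. The quotients $(1-\rho)/(\delta+x)$ and $\Psi_1$ are telescoping sums of such products, so (17) holds.

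For the lower bound, choose
$$q=\lfloor c_A\beta^{-1/9}L^{-2/3}\rfloor,\qquad n=\lceil C_AqL\rceil,$$
where $C_A$ is large and $c_A$ is then so small that $qn^2\delta\le c_1$. For small $\beta$, the condition $h\le\exp(-\beta^{-1/8})$ implies $h\le e^{-n}$. The example of Proposition 4.1 then has $\eta\le2\beta^{-C_1}e^{-n}$, and $\|\nabla y_d\|\le\beta^{-C}$ by (10).

Let $u$ satisfy (2) and (17) for the unperturbed matrices. Let $\widetilde u$ be formed with the same coefficients from the perturbed ones. Telescoping each word, and using $S\ge\beta I$ for the minimizers, we have
$$
\|u-\widetilde u\|_\Gamma\le2^{q+1}\beta^{-Aq}\,qC^q\eta\,\beta^{-C},\qquad\|u_*-\widetilde u_*\|_\Gamma\le\beta^{-C}\eta .
$$
For large $C_A$, both bounds tend to zero with $\beta$. The norms of $S$ and $\widetilde S$ agree up to a factor $1+O(\eta/\beta)$, and $\|\widetilde u_*\|_{\widetilde S}\ge c$ by (15).

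Thus $\operatorname{err}(u)\le\frac12$ would make the error of $\widetilde u$ in the perturbed problem at most $\frac12+o(1)$. This contradicts Proposition 4.1(a), and we have proved the following.

**Proposition 4.2.** *For every $A\ge1$ there are $c_A,\beta_A>0$ with the following property. Let $\beta\le\beta_A$, $h\le\exp(-\beta^{-1/8})$ and $q=\lfloor c_A\beta^{-1/9}L^{-2/3}\rfloor$. Then, for the unperturbed finite element matrices, there is $y_d\in V_h$ such that every control of depth $q$ satisfying (17) has $\operatorname{err}>\frac12$.*

## 5. Conclusion

In this paper, we have determined how far the dependence on $\beta$ in [1] can be improved by block methods. Take the worst case over meshes, desired states and $\eta$-perturbations, for any $\eta$ between $\exp(-c\beta^{-1/9})$ and $c_0\beta$. As $\beta\to0$, halving the error then takes $\beta^{-1/9+o(1)}$ Poisson solves on every polygon, while GMRES$(\mathcal P_T)$ takes at least $c\beta^{-1/6}$ steps. The order is exactly $\beta^{-1/9}$ when the control acts on one side of a convex polygon, as in the configuration $\Gamma_1$ of [1].

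The results are asymptotic and assume exact arithmetic, and no claim is made about running times for moderate $\beta$. It remains open whether the logarithms can be removed for general partitions, and what the exponent is for unperturbed matrices with unrestricted coefficients.
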